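# Sharp Worst-Case Rates for Group Subproblem Bounds with Optimally Chosen Reference Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Group subproblem bounds for a two-stage stochastic mixed-integer program keep $r$ reference scenarios in every subproblem and average over all groups of $k$ of the other $K$ scenarios. We determine their worst-case strength under the best choice of reference scenarios. We assume equally likely scenarios and a bounded first-stage region, but no bound on the costs.

Suppose there are $n$ binary and $d$ continuous first-stage variables, and that the recourse is continuous or $d=0$. Put $h=2^n(d+1)$. For $k\ge h$ and $r\le K$, the worst-case fraction of the expected value of perfect information that the bound closes is, up to factors depending only on $h$,
$$(k/K)^{h-r}\quad\text{if }1\le r<h,\qquad\qquad \min\{1,rk/K\}^{\,1-1/(2^h-1)}\quad\text{if } r\ge h .$$
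When $rk/K\ge h\ln(2h)$, $k\le K/2$ and $r\le K/10$, the fraction left open is $\sqrt{Kh\ln(2h)/(rk)}$ up to absolute constants. Thus, for fixed $h$ and a fixed high accuracy, one reference scenario requires subproblems of size linear in the number of scenarios. With many reference scenarios, square-root size is necessary and sufficient. For arbitrary mixed-integer programs in both stages, the same guarantees hold relative to the Lagrangian dual bound, with $h$ one more than the number of first-stage variables.

## 1 Introduction

Our subject is the two-stage stochastic mixed-integer program (SMIP) with $N$ equally likely scenarios, indexed by $S=\{1,\dots,N\}$:
$$RP=\inf_{x\in X}\ \frac1N\sum_{i\in S}z_i(x),\qquad z_i(x)=c^Tx+\inf_{y\in Y}\{c_i^Ty : T_ix+W_iy=b_i\}.$$
Here $X=P\cap(\mathbb Z^n\times\mathbb R^d)$ for a polytope $P$, and $Y$ is a nonnegative orthant with some coordinates restricted to be integers. We set $z_i(x)=+\infty$ when the recourse problem is infeasible. The wait-and-see value is
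$$WS=\frac1N\sum_{i\in S}\inf_X z_i .$$
We assume that $WS$ and $RP$ are finite. Their difference $RP-WS$ is the expected value of perfect information ($EVPI$).

Building on Birge [3], Sandıkçı, Kong and Schaefer [20] constructed a chain of lower bounds $EGSO(k)$ between $WS$ and $RP$. Each bound averages the values of small problems, each containing one *reference scenario* and $k$ other scenarios. Their experiments show that the choice of the reference scenario can matter a great deal.

Maggioni, Allevi and Bertocchi [15] allowed several reference scenarios. Fixed scenarios also appear in the refinement chains of Maggioni and Pflug [16] and in a recent decomposition method [10]. Other work uses partitions of the scenario set [2, 21] or optimizes the partition [19]; see [17] for a survey. This literature establishes validity and monotonicity of the bounds. We know of no result in it that quantifies how much of the gap the best reference scenarios are guaranteed to close. The standard rates for sample average approximation [12] do not answer this question, because they depend on variances or ranges of the costs, which $EVPI$ does not control.

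We answer it in terms of a parameter $h$, the dimension of a dual certificate (Section 2.1). For a stochastic linear program one can take $h=d+1$, and for a pure binary first stage $h=2^n$. Let $K=N-r$ and $s=rk/K$, and let $\Phi$ be the worst-case fraction of the gap closed by the best $r$ reference scenarios. For $2\le h\le k\le K$ and $r\le K$ we prove the following.

| Range | Worst case | Constants depend on |
|---|---|---|
| $1\le r<h$ | $\Phi\asymp (k/K)^{h-r}$ | $h$ |
| $r\ge h$ | $\Phi\asymp \min\{1,s\}^{1-1/(2^h-1)}$ | $h$ |
| $s\ge h\ln(2h)$, $k\le K/2$, $r\le K/10$ | $1-\Phi\asymp\sqrt{h\ln(2h)/s}$ | nothing |

The first row shows that the hierarchy of [20] needs $k$ proportional to $K$ to close a fixed fraction of $EVPI$ in the worst case, however its reference scenario is chosen. Once $r\ge h$, the rate depends only on the product $rk/K$. The exponents in the second row are $2/3,\ 6/7,\ 14/15,\dots$ for $h=2,3,4,\dots$, and they are attained by instances with $h$ scenario classes of very different sizes. The third row implies that subproblems with $\Theta(\sqrt{Nh\ln(2h)}/\varepsilon)$ scenarios are necessary and sufficient to close a fraction $1-\varepsilon$, for small $\varepsilon$ and large $N$.

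Several ingredients come from elsewhere. Reference scenarios are selected using the change of density of Lewis [14]. The guarantee in the third row applies the sampling method for subspaces of $L_1$ developed by Bourgain, Lindenstrauss and Milman [4], Talagrand [22], and Cohen and Peng [8]. Cohen et al. [7] showed that treating a few rows of a matrix separately makes uniform sampling effective. A retained set and a uniform sample, both of square-root size, appear in Clarkson's algorithm for linear programming [6]. Our contributions are the reduction of group subproblem bounds to this setting, both directions of the first two rows, and the matching example in the third.

Section 2 gives the definitions, the extremal instances and two lemmas. Section 3 proves the first two rows of the table, and Section 4 proves the third. Section 5 shows that optimized groupings cannot beat square-root size, and that equal probabilities are needed. Section 6 discusses open questions.

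## 2 Group subproblems and certificates

Throughout, $h\ge2$, $K=N-r$, $1\le k\le K$, $p=k/K$ and $s=rp$. We write $e_i$ for the $i$th unit vector of $\mathbb R^N$, $\mathbf 1_R$ for the indicator vector of a set $R$, and $a_+=\max\{a,0\}$.

**Definition 1** ([15, 20]) *For disjoint sets $R,\Gamma\subseteq S$ with $|R|=r$ and $|\Gamma|=k$, the group subproblem has value*
$$z^*(R,\Gamma)=\inf_{x\in X}\frac1N\Big[\sum_{i\in R}z_i(x)+\frac Kk\sum_{i\in\Gamma}z_i(x)\Big].$$
*The bound $EGSO(k,R)$ is the mean of $z^*(R,\Gamma)$ over all $k$-subsets $\Gamma$ of $S\setminus R$.*

For $r=1$ this is the bound $EGSO(k)$ of [20] for equally likely scenarios, with the reference scenario in the support.

### 2.1 Certificates

**Definition 2** *A certificate of dimension $h$ and value $B$ consists of functions $\varphi_1,\dots,\varphi_N:X\to\mathbb R$ such that $\varphi_i\le z_i$ and $\frac1N\sum_i\varphi_i\ge B$ on $X$. The functions must lie in a linear space of dimension at most $h$ that contains the constants. The supremum of the values of such certificates is denoted $B_h$.*

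Clearly $WS\le B_h\le RP$. Let $LD$ be the Lagrangian dual bound of Carøe and Schultz [5]:
$$LD=\sup\Big\{\frac1N\sum_i\inf_{x\in X}\big(z_i(x)-\lambda_i^Tx\big):\ \sum_i\lambda_i=0\Big\}.$$

**Proposition 1**

*(a) For every SMIP, $B_{n+d+1}\ge LD$.*

*(b) Suppose the integer first-stage variables are binary, and either the recourse is continuous or $d=0$. Then $B_h=RP$ for $h=2^n(d+1)$.*

*(c) If the recourse is continuous, then $B_h=RP$ for $h=2^n(n+d+1)$.*

**Proof.** For (a), take $\varphi_i(x)=\lambda_i^Tx+\inf_{x'\in X}(z_i(x')-\lambda_i^Tx')$.

For (b) with $d=0$, the real functions on $X$ form a space of dimension at most $2^n$. Take $\varphi_i=\min\{z_i,M\}$ for large $M$.

Now let the recourse be continuous and fix $B<RP$. Each $z_i$ is then a polyhedral convex function, bounded below on $P$. Let $C\subseteq P$ be a polytope on which $\frac1N\sum_iz_i>B$. There is an affine certificate of value $B$ on $C$. Indeed, if some $z_i$ is identically $+\infty$ on $C$, constants suffice. Otherwise, use the construction in (a) with $C$ in place of $X$, and apply linear programming duality.

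For (b), apply this to the at most $2^n$ fibers of $X$ over its binary part. The resulting functions are affine on each fiber.

For (c), we follow the idea of the mixed-integer optimality certificates in [1]. The projection of $\{x\in P:\frac1N\sum_i z_i(x)\le B\}$ onto the integer coordinates $x^I$ is a possibly empty polytope without integer points. By Doignon's theorem [9], at most $2^n$ of its defining inequalities $g_j^Tx^I\le\beta_j$ already have no common integer solution. The points of $X$ have finitely many integer parts, so for small $\delta>0$ the polytopes $C_j=\{x\in P:g_j^Tx^I\ge\beta_j+\delta\}$ cover $X$. On each of them $\frac1N\sum_i z_i>B$. Assign every $x\in X$ to one $C_j$ containing it, and use the affine certificate of that polytope. □

**Definition 3** *The worst-case fraction closed by the best reference scenarios is*
$$\Phi_h(r,k,K)=\inf\ \max_{|R|=r}\ \frac{EGSO(k,R)-WS}{B_h-WS},$$
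*where the infimum is over all SMIPs with $K+r$ equally likely scenarios and $B_h>WS$.*

By Proposition 1, a lower bound on $\Phi_h$ guarantees a fraction of $EVPI$ in cases (b) and (c). With $h=n+d+1$, it guarantees a fraction of $LD-WS$ for every SMIP.

### 2.2 Class instances

All our upper bounds on $\Phi_h$ come from one family. Choose disjoint *classes* $A_1,\dots,A_h\subseteq S$ of sizes $m_1,\dots,m_h\ge1$, and call the remaining scenarios *null*. Let $X$ be the unit simplex with $h$ vertices. Put $z_i(x)=Nx_j/m_j$ for $i\in A_j$, and $z_i=0$ for null $i$. Then $WS=0$, $B_h=RP=1$, and
$$z^*(R,\Gamma)=\min_{1\le j\le h}\frac{|R\cap A_j|+|\Gamma\cap A_j|/p}{m_j}.\tag{1}$$
After eliminating one coordinate, this is a stochastic linear program with $h-1$ first-stage variables.

When $h=2^n(d+1)$, the same values arise with $n$ binary and $d$ continuous variables. Let the first stage be $(x^I,x)$, with $x^I\in\{0,1\}^n$ and $x$ in the simplex with $d+1$ vertices. Index the classes by pairs $j=(a,l)$, with $a\in\{0,1\}^n$ and $1\le l\le d+1$. Give class $j$ the cost
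$$\frac N{m_j}\big(x_l-\|x^I-a\|_1\big)_+ .$$
This is a continuous recourse function, since $\|x^I-a\|_1$ is affine in the binary vector $x^I$. Consequently, **our theorems remain sharp within the class of Proposition 1(b), for each pair $(n,d)$ with $n+d\ge1$.**

Some dependence on $h$ is unavoidable. With $N$ singleton classes, (1) gives $EGSO(k,R)=WS$ whenever $k<K$.

### 2.3 Two lemmas

Fix a certificate of dimension $h$ and value $B>WS$. Define
$$f_i=\frac{z_i-\inf_Xz_i}{N(B-WS)}\ge0,\qquad w(\xi)=\inf_{x\in X}\sum_i\xi_if_i(x)\quad(\xi\in\mathbb R^N_+),$$
with $0\cdot\infty=0$. The function $w$ is finite, nonnegative, nondecreasing, concave and positively homogeneous.

Let $\xi^{R,k}=\mathbf 1_R+(K/k)\mathbf 1_\Gamma$, where $\Gamma$ is a uniform $k$-subset of $S\setminus R$. Every coordinate of $\xi^{R,k}$ has mean one, so
$$\frac{EGSO(k,R)-WS}{B-WS}=\mathbb E\,w(\xi^{R,k}).\tag{2}$$
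To bound $\Phi_h$ from below, it suffices to bound the maximum of (2) over $R$ independently of the certificate, and then let $B$ tend to $B_h$.

The first lemma collects standard comparisons. For part (a) compare [15, 20]; part (b) is Hoeffding's comparison of sampling with and without replacement [11].

**Lemma 1** *Let $G:\mathbb R^N_+\to\mathbb R$ be concave.*

*(a) The quantity $\mathbb E\,G(\xi^{R,k})$, defined for $1\le k\le N-|R|$, is nondecreasing in $k$ and in $R$.*

*(b) $\mathbb E\,G(\xi^{R,k})\ge\mathbb E\,G\big(\mathbf 1_R+\frac Kk\sum_{a=1}^ke_{I_a}\big)$, where the $I_a$ are independent and uniform on $S\setminus R$.*

*(c) $\mathbb E\,w(\xi^{R,k})\ge\frac12\,\mathbb E\,w\big(\mathbf 1_R+\frac Nk\sum_{a=1}^ke_{J_a}\big)$, where the $J_a$ are independent and uniform on $S$.*

**Proof.** For (a) and (b), we express one vector as a conditional mean of the other and apply Jensen's inequality.

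To pass from $k+1$ to $k$, delete a uniform element of the group. To pass from $R\cup\{j\}$ to $R$, let $K=N-|R|$. With probability $k/K$, replace a uniform element of the group by $j$, and otherwise keep the group. The new group is uniform. The conditional mean weight of $j$ is $1$, and that of each old member is $(K/k)(1-1/K)=(K-1)/k$. This proves (a).

For (b), extend $\{I_1,\dots,I_k\}$ uniformly to a $k$-subset $\Gamma$ of $S\setminus R$. By symmetry, $\Gamma$ is uniform and $\mathbb E[\sum_ae_{I_a}\mid\Gamma]=\mathbf 1_\Gamma$.

For (c), note that $\xi^{R,k}\ge\mathbf 1_R$, so $w(\xi^{R,k})\ge\frac12w(\mathbf 1_R+\xi^{R,k})$. Take $G=w(\mathbf 1_R+\cdot)$. Use (a) to replace $\xi^{R,k}$ by $\xi^{\emptyset,k}$, and then use (b). □

The second lemma applies Lewis's change of density [14] to the certificate. We write $|\cdot|$ for the Euclidean norm.

**Lemma 2** *There are an integer $1\le h'\le h$, a map $v:X\to\mathbb R^{h'}$, numbers $t_i\ge0$ and unit vectors $u_i\in\mathbb R^{h'}$ such that*
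$$\sum_it_iu_iu_i^T=I,\qquad\sum_it_i=h',\tag{3}$$
*and, for all $x\in X$ and $i\in S$,*
$$f_i(x)\ge t_i\langle u_i,v(x)\rangle_+,\qquad\sum_jt_j\langle u_j,v(x)\rangle\ge1.\tag{4}$$
*The norm $\|v\|=\sum_it_i|\langle u_i,v\rangle|$ satisfies $|v|\le\|v\|$.*

**Proof.** Put $\psi_i=(\varphi_i-\inf_Xz_i)/(N(B-WS))$. Then $f_i\ge(\psi_i)_+$ and $\sum_i\psi_i\ge1$. The $\psi_i$ span a space of some dimension $1\le h'\le h$. Hence $\psi_i(x)=\langle a_i,v(x)\rangle$ for vectors $a_i$ spanning $\mathbb R^{h'}$.

Let $T$ maximize $\det T$ over the compact set $\sum_i|Ta_i|\le h'$. Replace $a_i$ by $Ta_i$ and $v$ by $T^{-T}v$. The identity is now a maximizer, and the constraint is tight. The Lagrange condition says that $\sum_{a_i\ne0}a_ia_i^T/|a_i|$ is a multiple of $I$. Its trace is $h'$, so it equals $I$.

Writing $a_i=t_iu_i$ gives (3) and (4). Finally, $|v|^2=\sum_it_i\langle u_i,v\rangle^2\le|v|\,\|v\|$. □

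## 3 The fraction of the gap that is closed

In this section $c_h$ denotes a positive constant that depends only on $h$ and may change from line to line. We assume $k\ge h$ and $r\le K$. Put
$$q=\frac kN\in[p/2,p],\qquad\mu_i=\frac{t_i}{h'},\qquad\eta=\mathbf 1_R+\frac1q\sum_{a=1}^ke_{J_a},$$
with the $J_a$ as in Lemma 1(c). Then $\mu$ is a probability distribution on $S$. By Lemma 1(c), it suffices to bound $\mathbb E\,w(\eta)$ from below.

### 3.1 Conflicts

We first show that a constant share of the $h$-tuples of scenarios have no first-stage decision that is good for all their members.

**Definition 4** *A tuple $(i_1,\dots,i_h)$ of scenarios of positive $\mu$-mass, with repetitions allowed, is a conflict if every $x\in X$ satisfies $f_{i_l}(x)\ge\mu_{i_l}/(8h)$ for some $l$. It is sorted if $\mu_{i_1}\le\dots\le\mu_{i_h}$.*

**Lemma 3** *The sorted conflicts have mass at least $c_h$ under the product measure $\mu^h$.*

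**Proof.** Partition the unit sphere of $\mathbb R^{h'}$ into $\nu$ possibly empty cells of diameter at most $1/(8h)$, where $\nu\ge h$ depends only on $h$. Call a cell *heavy* if the scenarios with $u_i$ in it have total $t$-weight at least $1/(4\nu)$. Let
$$H=\Big\{v:\sum_it_i\langle u_i,v\rangle=1\Big\}.$$

Fix $v\in H$. Then $\|v\|\ge1$ and $\sum_it_i\langle u_i,v\rangle_+\ge\|v\|/2$. Scenarios with $\langle u_i,v\rangle<\|v\|/(4h)$ contribute at most $\|v\|/4$ to this sum. Every other scenario contributes at most $t_i\|v\|$. These other scenarios therefore have total $t$-weight at least $1/4$, so one of them lies in a heavy cell. Every $u$ in that cell satisfies
$$\langle u,v\rangle\ge\frac{\|v\|}{4h}-\frac{|v|}{8h}\ge\frac1{8h}.$$

Now draw $\nu$ scenarios independently from $\mu$. With probability at least $(4\nu h)^{-\nu}$ they meet every heavy cell. In that case the convex sets $\{v\in H:\langle u_i,v\rangle<1/(8h)\}$, one for each draw $i$, have empty intersection. Since $\dim H\le h-1$, Helly's theorem gives $h$ of the draws whose sets have empty intersection.

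By (4), every $v(x)$ is a point of $H$ multiplied by a number at least $1$. Since $t_i\ge\mu_i$, these $h$ draws form a conflict. A union bound over their positions shows that conflicts have mass at least $(4\nu h)^{-\nu}/\binom\nu h$. Sorting loses a factor of at most $h!$. □

For $\theta>0$, call a vector $\alpha\in\mathbb R^N_+$ *$\theta$-admissible* if
$$\sum_i\alpha(i)\le1\qquad\text{and}\qquad\theta\,\alpha(i)\le\mu_i\eta_i\ \text{ for all }i.$$

**Lemma 4** *Let $\alpha_1,\dots,\alpha_h$ be mutually independent random vectors that are always $\theta$-admissible. For every set $\mathcal C$ of conflicts,*
$$\mathbb E\,w(\eta)\ge\frac{\theta}{8h^2}\sum_{(i_1,\dots,i_h)\in\mathcal C}\ \prod_{l=1}^h\mathbb E\,\alpha_l(i_l).$$

**Proof.** Fix an outcome and a point $x\in X$, and let $D=\{i:f_i(x)\ge\mu_i/(8h)\}$. Every conflict has an entry in $D$, and each $\alpha_l$ has total mass at most one. Hence
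$$\sum_{\mathcal C}\prod_l\alpha_l(i_l)\le\sum_l\sum_{i\in D}\alpha_l(i)\le\frac h\theta\sum_{i\in D}\mu_i\eta_i\le\frac{8h^2}\theta\sum_i\eta_if_i(x).$$
Take the infimum over $x$, and then take expectations. □

Split the draws $J_a$ into $h$ disjoint *sample blocks* of $\lfloor k/h\rfloor\ge k/(2h)$ draws each, ignoring any remainder. Admissible vectors can be built from a sample block or from reference scenarios.

**Lemma 5**

*(a) Let $\theta>0$ and $\bar\theta=\max\{1,\theta\}$. There is a $\theta$-admissible vector $\alpha$, depending on one sample block only, such that for all $i$,*
$$\mathbb E\,\alpha(i)\ge\frac1{8h}\min\{\mu_i/\bar\theta,\ q\}.$$

*(b) Let $r\ge h$ and $\theta\le1$. Suppose $R$ is random and contains a block of $\lfloor r/h\rfloor$ independent draws from $\mu$. There is a $\theta$-admissible vector $\alpha$, depending on that block only, such that $\mathbb E\,\alpha(i)\ge\mu_i/(8h)$ whenever $r\mu_i\ge\theta$.*

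**Proof.** (a) Put $g_i=\frac12\min\{\mu_i/(q\bar\theta),1\}$. Accept a draw $J$ of the block if the $g$-values of the preceding draws in the block sum to at most $1/2$. Let $\alpha$ be the sum of $g_Je_J$ over the accepted draws. Its total mass is at most one. Since $\theta g_i\le\mu_i/q$, it is $\theta$-admissible.

Each draw has mean $g$-value at most $1/(2k)$, and a block has at most $k/2$ draws. By Markov's inequality, each draw is accepted with probability at least $1/2$, independently of its own value. Thus
$$\mathbb E\,\alpha(i)\ge\frac k{2h}\cdot\frac1N\cdot\frac{g_i}2=\frac1{8h}\min\{\mu_i/\bar\theta,q\}.$$

(b) Put $\alpha(i)=\frac12\max\{\mu_i,1/r\}$ if $i$ occurs in the block and $r\mu_i\ge\theta$, and $\alpha(i)=0$ otherwise. The total mass is at most one. On the support of $\alpha$ we have $\theta\alpha(i)\le\mu_i\le\mu_i\eta_i$. Scenario $i$ occurs in the block with probability at least
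$$1-e^{-\lfloor r/h\rfloor\mu_i}\ge\frac1{4h}\min\{1,r\mu_i\}.$$
The claim follows because $\min\{1,r\mu_i\}\cdot\max\{\mu_i,1/r\}=\mu_i$. □

### 3.2 Fewer than $h$ reference scenarios

Theorem 1 covers the hierarchy of [20], which is the case $r=1$.

**Theorem 1** *If $1\le r<h\le k\le K$, then*
$$c_h\,(k/K)^{h-r}\le\Phi_h(r,k,K)\le(k/K)^{h-r}.$$

**Proof.** We prove (i) the upper bound and (ii) the lower bound.

*Step (i).* Take $h$ singleton classes. If $R$ contains one of them, then (1) is at most $1$. It vanishes unless $\Gamma$ contains all class scenarios outside $R$, which has probability at most $p^{h-r}$. If $R$ contains none of them, then (1) is at most $1/p$, and it is nonzero with probability at most $p^h$. In both cases $EGSO(k,R)\le p^{h-r}$.

*Step (ii).* Define the *type* of a sorted conflict as the least $l\ge h-r+1$ with $\mu_{i_l}>q$, or as $h+1$ if there is none. By Lemma 3, the conflicts of some type $j$ have mass at least $c_h$.

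If $j=h+1$, all their entries have $\mu$-mass at most $q$. Take $\theta=1$ and apply Lemma 5(a) to each sample block. Lemma 4 gives $\mathbb E\,w(\eta)\ge c_h$ for every $R$.

Suppose $j\le h$. By averaging, there is a fixed tail $(i_j,\dots,i_h)$ whose completions $(i_1,\dots,i_{j-1})$ to a sorted conflict of type $j$ have $\mu^{j-1}$-mass at least $c_h$. The tail has at most $r$ entries, so we may choose $R$ to contain it.

Set $\theta=\mu_{i_j}\in(q,1]$. For $l\ge j$, the vector $\alpha_l=e_{i_l}$ is $\theta$-admissible. For $l<j$, apply Lemma 5(a) to the $l$th sample block, which gives
$$\mathbb E\,\alpha_l(i_l)\ge\frac{\mu_{i_l}}{8h}\min\{1,q/\mu_{i_l}\}.$$
If $j>h-r+1$, then $\mu_{i_{j-1}}\le q$, so all these minima equal $1$. Lemma 4 gives $\mathbb E\,w(\eta)\ge c_h\theta\ge c_hq^{h-r}$. If $j=h-r+1$, each of the $h-r$ minima is at least $q/\theta$. Lemma 4 gives
$$\mathbb E\,w(\eta)\ge c_h\theta(q/\theta)^{h-r}\ge c_hq^{h-r}.$$
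Lemma 1(c) and $q\ge p/2$ complete the proof. □

### 3.3 At least $h$ reference scenarios

Both directions of the next theorem use the same sequence of scales. For $0<\sigma\le1$, put
$$\omega=\sigma^{1/(2^h-1)},\qquad a_l=\omega^{2^{l-1}}\quad(l=1,\dots,h).$$
Then $\sigma\le a_l\le\omega\le1$, and
$$a_1\cdots a_{j-1}=a_j/\omega\quad(1\le j\le h),\qquad a_1\cdots a_h=\sigma.\tag{5}$$

**Theorem 2** *Let $h\le r\le K$ and $h\le k\le K$, and put $\gamma=1-1/(2^h-1)$. Then*
$$c_h\min\{1,s\}^\gamma\le\Phi_h(r,k,K)\le(2h+3)\min\{1,s\}^\gamma .$$

**Proof.** Again we prove (i) the upper bound and (ii) the lower bound.

*Step (i).* Any class instance shows that $\Phi_h\le1$, so assume $s<1$. Use the scales with $\sigma=s$, and take class sizes $m_l=\lfloor a_l/p\rfloor$. Since $a_l/p\ge r\ge1$, we have
$$a_l/2\le pm_l\le a_l .$$
The classes fit into $S$ because $\sum_lm_l\le h/p\le K$.

Fix $R$. Any $j$ specified scenarios all belong to $\Gamma$ with probability at most $p^j$. Hence
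$$\mathbb E\prod_{l\le j}|\Gamma\cap A_l|\le\prod_{l\le j}pm_l\qquad(0\le j\le h).\tag{6}$$

Consider the event that $A_j$ is the first class missed by $\Gamma$. By (5) and (6), it has probability at most $a_j/\omega$. On this event, (1) is at most $r/m_j\le2s/a_j$. These $h$ events together contribute at most $2hs/\omega$ to $EGSO(k,R)$.

If $\Gamma$ meets every class, then (1) is at most
$$\frac r{m_1}+\frac{|\Gamma\cap A_1|}{pm_1}\le\frac{2s}\omega+\frac1{pm_1}\prod_{l=1}^h|\Gamma\cap A_l| .$$
By (6), this event contributes at most $2s/\omega+a_2\cdots a_h=3s/\omega$. Since $s/\omega=s^\gamma$, the upper bound follows.

*Step (ii).* Use the scales with $\sigma=\min\{1,rq\}\ge\frac12\min\{1,s\}$. Draw $h$ independent *reference blocks*, each of $\lfloor r/h\rfloor$ independent scenarios from $\mu$, independently of the $J_a$. Let $R$ be their union, filled up to size $r$ by a fixed rule.

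Define the type of a sorted conflict as the least $l$ with $\mu_{i_l}>q/a_l$, or as $h+1$ if there is none. By Lemma 3, the set $\mathcal C$ of sorted conflicts of some type $j$ has mass at least $c_h$.

Suppose $j\le h$, and take $\theta=\sigma/a_j\le1$. For $l<j$, build $\alpha_l$ from the $l$th sample block. For $l\ge j$, build it from the $l$th reference block. A conflict in $\mathcal C$ satisfies
$$\min\{\mu_{i_l},q\}\ge a_l\mu_{i_l}\quad(l<j),\qquad r\mu_{i_l}>rq/a_j\ge\theta\quad(l\ge j).$$
Lemmas 4 and 5 and identity (5) give
$$\mathbb E\,w(\eta)\ge c_h\,\theta\,a_1\cdots a_{j-1}=c_h\,\sigma/\omega .$$

Suppose $j=h+1$. Take $\theta=1/\omega\ge1$, and build every $\alpha_l$ from the $l$th sample block. A conflict in $\mathcal C$ satisfies $\min\{\omega\mu_{i_l},q\}\ge a_l\mu_{i_l}$ for all $l$. Hence
$$\mathbb E\,w(\eta)\ge c_h\,\theta\,a_1\cdots a_h=c_h\,\sigma/\omega .$$

These expectations are over both $R$ and the $J_a$. In either case, some fixed $R$ therefore satisfies $\mathbb E\,w(\eta)\ge c_h\sigma^\gamma$. Lemma 1(c) completes the proof. □

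## 4 The fraction of the gap that remains

We now turn to large $s$, where we also determine the dependence on $h$. We use two standard inequalities; see [13, Chapters 4 and 6]. Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs.

- *Symmetrization.* For independent, identically distributed $I_a$, independent of the signs, and a bounded family of functions $g$,
$$\mathbb E\sup_g\sum_a\big(\mathbb Eg(I_a)-g(I_a)\big)\le2\,\mathbb E\sup_g\sum_a\epsilon_ag(I_a).$$
- *Contraction.* For every bounded set $U\subset\mathbb R^k$,
$$\mathbb E\sup_{y\in U}\sum_a\epsilon_a(y_a)_+\le\mathbb E\sup_{y\in U}\sum_a\epsilon_ay_a .$$

**Theorem 3** *Let $s\ge h\ln(2h)$. Then*
$$1-\Phi_h(r,k,K)\le8\sqrt{h\ln(2h)/s}.$$
*If also $k\le K/2$ and $r\le K/10$, then*
$$1-\Phi_h(r,k,K)\ge\tfrac1{200}\sqrt{h\ln(2h)/s}.$$

**Proof.** Step (i) proves the first inequality. Steps (ii) to (iv) prove the second.

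*Step (i).* Let $R$ consist of the $r$ scenarios with the largest $t_i$. Then $t_i\le h/r$ for $i\notin R$. With the $I_a$ of Lemma 1(b), put
$$\zeta=\mathbf 1_R+\frac1p\sum_ae_{I_a},\qquad Z=\sup_{\|v\|\le1}\sum_i(1-\zeta_i)\,t_i\langle u_i,v\rangle_+\ \ge0 .$$
For $x\in X$, let $\Pi=\sum_it_i\langle u_i,v(x)\rangle_+$. By (4), $\Pi\ge1$ and $\|v(x)\|\le2\Pi$. Hence $\sum_i\zeta_if_i(x)\ge\Pi(1-2Z)$. Together with $w\ge0$, this gives
$$w(\zeta)\ge1-2Z.\tag{7}$$

Put $V=\frac1p\sum_a\epsilon_at_{I_a}u_{I_a}$ and $Z'=\sup_{\|v\|\le1}\langle V,v\rangle$. Symmetrization and contraction give $\mathbb EZ\le2\,\mathbb EZ'$.

If $\|v\|=1$, then by (3),
$$\langle V,v\rangle\le\sum_l t_l|\langle u_l,v\rangle|\cdot|\langle V,u_l\rangle| .$$
The coefficients $t_l|\langle u_l,v\rangle|$ sum to one and are at most $t_l$. By convexity, for every $\beta>0$,
$$e^{\beta Z'}\le\sum_lt_l\,e^{\beta|\langle V,u_l\rangle|}.\tag{8}$$

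Fix $l$, and write $\langle V,u_l\rangle=\sum_a\epsilon_aY_a$ with $Y_a=t_{I_a}\langle u_{I_a},u_l\rangle/p$. Put $\tau=h/s$. Then $|Y_a|\le\tau$, and by (3),
$$\sum_a\mathbb EY_a^2=\frac1p\sum_{i\notin R}t_i^2\langle u_i,u_l\rangle^2\le\tau .$$
Choose $\beta=\sqrt{\ln(2h)/\tau}$, so that $\beta\tau\le1$ by hypothesis. Since $\cosh y\le1+y^2$ for $|y|\le1$, we obtain $\mathbb E\,e^{\pm\beta\langle V,u_l\rangle}\le e^{\beta^2\tau}$. By (8) and Jensen's inequality,
$$\mathbb EZ'\le\frac{\ln(2h)}\beta+\beta\tau=2\sqrt{\tau\ln(2h)} .$$
The first inequality now follows from (7) and Lemma 1(b).

*Step (ii): the instance.* The hypotheses imply $r\ge h$. Take $h$ classes of common size $m=\lceil4r/h\rceil\le5r/h$. Since $hm\le K/2$, at least $K/2$ of the scenarios outside any reference set are null.

Fix $R$. More than $h/2$ classes contain at most $2r/h\le m/2$ reference scenarios. From these, select $2^b$ classes with $b$ as large as possible. Then $b\ge1$ and $2^b>h/4$, so $\ln(2h)\le3b$.

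Let $n_j=|A_j\setminus R|$, so that $m/2\le n_j\le m$ for each selected class. Put
$$\lambda=pm,\qquad\ell=\lceil5\lambda/b\rceil,\qquad L=b\ell .$$
We have $4\ln(2h)\le\lambda\le5s/h$. In particular $\lambda\ge\max\{b,2\}$, and so $5\lambda\le L\le6\lambda$.

*Step (iii): generating the group.* Draw $k$ disjoint pairs of scenarios uniformly from $S\setminus R$, in random order. Form $\Gamma$ by taking one member of each pair according to a fair coin. Then $\Gamma$ is a uniform $k$-subset.

For a selected class $j$, let $M_j$ count the pairs consisting of one member of $A_j$ and one null scenario. Then
$$\mathbb EM_j\ge2k\cdot\frac{m/2}K\cdot\frac12=\frac\lambda2 .$$
Also, $M_j$ is at most the number of members of $A_j$ in the pairs. That number is hypergeometric with mean at most $2\lambda$, so $\mathbb EM_j^2\le4\lambda^2+2\lambda\le5\lambda^2$. The inequality $\min\{M,L\}\ge M-M^2/(4L)$ gives
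$$\mathbb E\min\{M_j,L\}\ge\lambda/4.\tag{9}$$

Give each selected class its own sequence of uniform signs $\epsilon_{j,1},\epsilon_{j,2},\dots$, all independent of each other and of the pairs. In the $a$th pair counted by $M_j$, take the null scenario exactly when $\epsilon_{j,a}=1$. All other pairs use further independent coins.

*Step (iv): finding an underrepresented class.* Divide the first $L$ signs of each sequence into $b$ blocks of length $\ell$. Run a knockout tournament among the $2^b$ selected classes. In round $t$, a match is won by the class whose $t$th block has the larger sum, with ties decided by an independent fair coin. The overall winner $J$ is independent of the pairs.

Different rounds use independent blocks. Thus, given $J=j$, each block sum of class $j$ is distributed as the larger of two independent block sums. Its conditional mean is $\frac12\mathbb E|D|$, where $D$ is a sum of $2\ell$ uniform signs. By Hölder's inequality,
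$$\mathbb E|D|\ge(\mathbb ED^2)^{3/2}(\mathbb ED^4)^{-1/2}\ge\sqrt{2\ell/3}.$$
By symmetry within blocks, $\mathbb E[\epsilon_{j,a}\mid J=j]\ge1/\sqrt{6\ell}$ for $a\le L$. For $a>L$ this conditional mean is zero.

With unbiased coins, the mean of $|\Gamma\cap A_j|$ is $pn_j$. Each pair counted by $M_j$ contributes $(1-\epsilon_{j,a})/2$ to $|\Gamma\cap A_j|$. The coins of all other pairs meeting $A_j$ are independent of $J$. Therefore (9) and $\ell\le6\lambda/b$ give
$$\mathbb E\big[\,pn_j-|\Gamma\cap A_j|\ \big|\ J=j\,\big]\ge\frac12\cdot\frac\lambda4\cdot\frac1{\sqrt{6\ell}}\ge\frac{\sqrt{b\lambda}}{48}.$$
By (1), $z^*(R,\Gamma)\le1-(pn_J-|\Gamma\cap A_J|)/\lambda$. Hence, for every $R$,
$$1-EGSO(k,R)\ge\frac1{48}\sqrt{\frac b\lambda}\ge\frac1{48}\sqrt{\frac{h\ln(2h)}{15s}}\ge\frac1{200}\sqrt{\frac{h\ln(2h)}s}.\qquad\square$$

Theorem 3 determines the subproblem size $r+k$ needed for a prescribed accuracy.

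**Corollary 1** *Let $0<\varepsilon\le1/500$ and $\Lambda=\sqrt{Nh\ln(2h)}/\varepsilon$, and suppose $\Lambda\le N/20$. The least value of $r+k$ for which $\Phi_h(r,k,N-r)\ge1-\varepsilon$ lies between $\Lambda/250$ and $17\Lambda$.*

**Proof.** For $r=k=\lceil8\Lambda\rceil$, we have $r+k\le17\Lambda\le N$ and $s\ge64h\ln(2h)/\varepsilon^2$. Theorem 3 gives $1-\Phi_h\le\varepsilon$.

For $r=k=\lfloor\Lambda/250\rfloor\ge\Lambda/500$, all hypotheses of Theorem 3 hold, and $K\ge0.9N$. Hence
$$1-\Phi_h\ge\frac{250}{200}\sqrt{K/N}\ \varepsilon>\varepsilon .$$
By Lemma 1(a), decreasing $r$ or $k$ cannot improve the bound. □

## 5 Two counterexamples

### 5.1 Optimized groupings

One may hope to beat square-root size by choosing the groups carefully. Call a probability distribution on disjoint pairs $(R,\Gamma)$, with $|R|=r$ and $|\Gamma|=k$, *balanced* if
$$\mathbb E\big[\mathbf 1_R+(K/k)\mathbf 1_\Gamma\big]=\mathbf 1_S .$$
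Every balanced distribution gives a valid bound $\mathbb E\,z^*(R,\Gamma)\le RP$. Examples include $EGSO(k,R)$ and every partition of $S\setminus R$ into groups of size $k$, with $R$ kept fixed as in [16]. The reference set may also vary between subproblems.

**Proposition 2** *For all $r\ge1$ and $1\le k\le K$, there is a stochastic linear program with one first-stage variable, $WS=0$ and $RP=1$, on which every balanced distribution satisfies*
$$\mathbb E\,z^*(R,\Gamma)\le4\sqrt{rk/K}.$$

**Proof.** Take two classes of sizes $m=\lfloor\sqrt{r/p}\rfloor$ and $N-m$. We have $\frac12\sqrt{r/p}\le m\le\sqrt{rK}\le N/2$. The second class shows that (1) is always at most $N/(N-m)\le2$. If $\Gamma$ misses the first class, (1) is at most $r/m$. By balance, $\Gamma$ meets the first class with probability at most $pm$. The bound is therefore at most $r/m+2pm\le4\sqrt{rp}$. □

Closing half of $EVPI$ on this instance requires $rk\ge K/64$, however the balanced distribution is chosen.

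### 5.2 Unequal probabilities

Suppose the scenarios have probabilities $\pi_i$, and write $\pi(\Gamma)=\sum_{i\in\Gamma}\pi_i$. In [15, 20], the members of a group share the non-reference probability in proportion to the $\pi_i$, and the group is weighted in proportion to $\pi(\Gamma)$. The resulting bound is the mean, over uniform $\Gamma$, of
$$\inf_{x\in X}\Big[\vartheta(\Gamma)\sum_{i\in R}\pi_iz_i(x)+\frac Kk\sum_{i\in\Gamma}\pi_iz_i(x)\Big],\qquad\vartheta(\Gamma)=\frac{K\,\pi(\Gamma)}{k\,\pi(S\setminus R)}\le\frac Kk.\tag{10}$$
For this bound, subproblems of linear size can be necessary with any number of reference scenarios.

**Proposition 3** *For every $N\ge2$ and $0<\delta<1$, there is a stochastic linear program with unequal probabilities, one first-stage variable, $WS=0$ and $RP=1$, on which the mean of (10) is at most $(r+k)/(N-1)+N\delta$ for all $R$ and $k$.*

**Proof.** Let $\pi_i$ be proportional to $\delta^i$, and let $X=[0,1]$. Put $\pi_1z_1(x)=x$ and $\pi_iz_i(x)=(1-x)/(N-1)$ for $i\ge2$. Let $i^*$ be the most likely scenario outside $R$.

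The event $i^*\in\Gamma$ has probability $k/K$. On it, the choice $x=0$ bounds (10) by $\frac Kk\cdot\frac{r+k}{N-1}$.

If $i^*\notin\Gamma$, then $1\notin\Gamma$ and $\vartheta(\Gamma)\le K\delta$. The choice $x=1$ then bounds (10) by $K\delta$. □

## 6 Discussion and future work

For equally likely scenarios, we have determined the worst-case order of the improvement that reference scenarios can bring. With fewer than $h$ of them, each additional one lowers the exponent of $k/K$ by one. From $h$ onward, the strength of the bound is governed by $rk/K$. For fixed $h$ and accuracy, this reduces the required subproblem size from order $N$ to order $\sqrt N$. By Proposition 2, no balanced grouping improves that order.

These results describe the best possible choice of reference scenarios. Our selection rules use a certificate, such as a set of Lagrange multipliers, and guarantee a fraction of the gap between $WS$ and the value of that certificate. They do not give a faster way to compute $RP$ or $LD$. It would be useful to find equally good reference sets by solving only small group subproblems and evaluating their first-stage solutions, in the spirit of [6].

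Three quantitative questions remain.

1. Our lower-bound constants in Theorems 1 and 2 decay rapidly with $h$, and we do not know their true size.
2. For general integer first-stage variables, Proposition 1(c) uses $h=2^n(n+d+1)$, whereas our examples have $h=2^n(d+1)$. The square-root order holds in this case, but our bounds on the dependence on $n$ and $d$ do not match.
3. For optimized balanced groupings and $r,k\ge h$, the worst-case fraction closed for small $s$ lies between constant multiples of $s^{1-1/(2^h-1)}$ and $s^{1/2}$. Its exact order is open.

A multistage version of these results, for the bounds of [15, 18], is another natural direction.
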